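# WHAT DOES A DEEP ATTENTION MEMORY RETAIN? ADAPTIVE GAUSSIAN LIMITS FOR IN-CONTEXT REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

What does an attention memory retain when each layer chooses its features from what earlier layers found in the same prompt? For one layer of complete polynomial moments, the retained experiment is known to approach a Gaussian shift. We determine the experiment at every depth. If a memory pools finitely many real-analytic features with square-integrable derivative envelopes, its state is close in total variation to a sequence of adaptively chosen linear measurements of the task in Gaussian noise. No rank condition is imposed, and the record law needs a density but no smoothness. The approximation is uniform over compact task sets, and with enough moments its error is $O(N^{-1/2})$. The retained information can stay random in the limit, so a Gaussian shift is not always the answer. The theorem gives risk bounds for all measurable decoders. In particular, no such memory, at any depth, is efficient under Laplace noise. The same method proves the previously open lower bound for read-once residual feature banks, including ReLU banks.

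## 1 Introduction

A deep attention network reads its prompt several times. One layer pools features of the records, and the next uses the pooled values to decide which features to compute. This raises a question about the whole stack: *how much does its memory know about the task, if any measurable decoder may read it?*

Anonymous (2026, Theorem 3.1) answer this for one pass with polynomial features. In linear regression, the complete degree-$P$ moments converge in Le Cam distance to a Gaussian shift. Its information $J_P$ is the squared norm of a polynomial projection of the noise score. Those authors leave adaptive memories open. Their Remark K.14 does so even for a single bank of nonlinear functions applied to pilot residuals.

Two difficulties appear with the second pass. First, a feature such as $\tanh(y-x^\top u)$ ranges over an infinite-dimensional space as the pilot $u$ varies, and $u$ is computed from the records being averaged. Second, features can become linearly dependent at the limiting state. An unrestricted decoder can then magnify their small differences. Section 3.4 gives a memory of three scalars whose limiting features carry no information, although the memory retains the fraction $\cos^2U$ of it, with $U$ a uniform angle.

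We prove a law that resolves both difficulties. Each pooled scalar acts as one linear measurement of the task with fresh Gaussian noise. The measurement is set by the part of the current feature that is orthogonal to the earlier features *at the realized state*. The limit experiment for complete moments is the one-layer polynomial case.

The law applies to common-source attention with analytic feed-forward blocks, source normalization and softmax pooling, for every setting of the weights. It also shows what depth can buy. Complete moments are lossless only when the log noise density is a polynomial. Up to growth conditions, a deep analytic memory can be lossless exactly when the log density is real-analytic, and two layers then suffice.

## 2 Related Work

**Moment memories and pooled features.** The closest work is Anonymous (2026), whose regression setting and risk criteria we adopt. Projecting a score onto fixed features is classical (Godambe, 1960; Hansen, 1982; Carron, 2011). The recent preprint *Neural Estimation with Deep Sets* (2026) relates the efficiency of a pooled encoder to the same projection. Newey (1984) gives weak limits for nondegenerate sequential moment estimators, but a weak limit does not control discontinuous decoders. Le Cam & Yang (1988) study when local asymptotic normality survives a loss of information. For deep memories it can fail.

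**Strong Gaussian approximation.** Total-variation limits for fixed sums go back to Prokhorov (1952). Bally & Caramellino (2016) give expansions, and De & Kunisky (2026) treat tensor sums in growing dimension. Bally, Caramellino & Poly (2020) treat smooth nonlinear functionals, with bounds governed by nondegeneracy of a Malliavin covariance. Our Lemma B.1 is a uniform version of the classical local limit theorem (Bhattacharya & Ranga Rao, 1976).

**Adaptivity and degeneracy.** Reusing a sample for adaptively chosen averages can invalidate fixed-query guarantees (Dwork et al., 2015). For discrete transcripts, a pointwise lower bound valid for all fixed queries also holds for adaptive queries (Fischer, Newman & Sgall, 2004; Patarin, 2008). Lemma A.1 carries this idea to exact real answers. It is also related to density formulas for roots of estimating equations (Skovgaard, 1990). Orthogonalizing successive Gaussian queries is familiar from Bolthausen (2014). Normalizing a degenerate analytic family is central to singular learning theory (Watanabe, 2009). We do it with theorems of Frisch (1967) and Malgrange (1966).

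## 3 Information Retained by a Deep Memory

### 3.1 Task, Memory, and Frozen Features

The prompt consists of records $Z_i=(X_i,Y_i)$, $i\le N$, with
$$Y_i=X_i^\top w+\varepsilon_i,\qquad w\in\mathbb R^d .$$
The pairs $(X_i,\varepsilon_i)$ are i.i.d. from a law $Q$ that has a Lebesgue density and does not depend on $w$. A *deep memory* is a vector $S\in\mathbb R^k$ computed recursively from Borel features:
$$S_j=\frac1N\sum_{i=1}^N\phi_j(Z_i;S_1,\dots,S_{j-1}),\qquad j=1,\dots,k.\tag{1}$$
A layer that pools several scalars occupies several consecutive indices. The dimensions $d,k$ and the features are fixed as $N\to\infty$.

For a deterministic state $s$, the *frozen features* are $\phi(z;s)=(\phi_j(z;s_{<j}))_{j\le k}$. Their mean is $\mu(w,s)=\mathbb E_w\phi(Z;s)$. Given $p\ge2$, call the memory *$p$-analytic* if there is an open set $O\subset\mathbb R^k$ with three properties.

- **(A1)** The map $\phi$ is real-analytic on $\mathbb R^{d+1}\times O$.
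- **(A2)** For each compact $\Theta\subset\mathbb R^d\times O$ and each multi-index $\alpha$, including zero,
$$\sup_{(w,s)\in\Theta}\big|\partial^\alpha_{(w,s)}\phi(X,X^\top w+\varepsilon;s)\big|\in L^p(Q).$$
- **(A3)** For each $w$, the equation $s=\mu(w,s)$ has a solution $\bar s(w)\in O$.

The equation in (A3) is solved one coordinate at a time, so the *population state* $\bar s(w)$ is unique and continuous in $w$.

For $s\in O$, apply Gram–Schmidt under task $w$ to $1,\phi_1,\dots,\phi_k$, in that order. If the residual of $\phi_j$ is nonzero, call $j$ *active* and let $g_j$ be the normalized residual. Otherwise put $g_j=0$. An analytic function that vanishes almost surely vanishes everywhere. Hence
$$\phi(z;s)=\mu(w,s)+L(w,s)\,g(z;w,s)\quad\text{for all }z,\qquad L=\mathbb E_w[\phi g^\top].\tag{2}$$
The matrix $L$ is lower triangular. Its inactive columns vanish and its active diagonal entries are positive. Define
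$$B(w,s)=\mathbb E_w[\partial_yg\;X^\top]\in\mathbb R^{k\times d},\qquad J(w,s)=B^\top B.\tag{3}$$
Equivalently, $J=D^\top\Sigma^+D$, where $D=\partial_w\mu=LB$ and $\Sigma=\operatorname{Cov}_w\phi=LL^\top$.

Row $j$ of $g,\mu,L,B$ depends on the state only through $s_{<j}$. If $s_{<j}$ is not the beginning of a state in $O$, we declare $j$ inactive and set these rows to zero. A task $w$ is *regular* if the active set is constant for $s$ near $\bar s(w)$. This holds, for example, when $\Sigma(w,\bar s(w))$ is nonsingular.

We use the local minimax coefficient and the integrated risk
$$\mathsf m(w)=\lim_{C\to\infty}\liminf_{N\to\infty}\inf_{\widehat w}\sup_{h\in[-C,C]^d}N\,\mathbb E_{w+h/\sqrt N}\Big|\widehat w(S)-w-\frac h{\sqrt N}\Big|^2,\qquad R_N(\pi)=\inf_{\widehat w}\mathbb E_\pi|\widehat w(S)-W|^2 .$$
Both infima run over all measurable decoders. For an independent isotropic query these are also the clean prediction risks.

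### 3.2 From Fixed Moments to Adaptive Gaussian Measurements

**Theorem 3.1 (The experiment of a deep memory).** *Let the memory be $p$-analytic. Given $w$, $h$ and $\xi\sim\mathcal N(0,I_k)$, define $\widetilde S$ and $\eta$, one coordinate at a time, by*
$$\eta=B(w,\widetilde S)\,h+\xi,\qquad \widetilde S=\mu(w,\widetilde S)+N^{-1/2}L(w,\widetilde S)\,\eta .\tag{4}$$

1. *For all compact $K,H\subset\mathbb R^d$,*
$$\epsilon_N:=\sup_{w\in K,\;h\in H}\big\|\mathcal L_{w+h/\sqrt N}(S)-\mathcal L(\widetilde S)\big\|_{\rm TV}\longrightarrow0 .$$
*If $p\ge\max(3,k+1)$, then $\epsilon_N=O(N^{-1/2})$.*
2. *For fixed $w$, observing $\widetilde S$ is equivalent to observing $\eta$. The log likelihood ratio of $h$ against $0$ is*
$$h^\top B(w,\widetilde S)^\top\eta-\tfrac12h^\top J(w,\widetilde S)\,h.\tag{5}$$
3. *At a regular task $w\in K$, put $J=J(w,\bar s(w))$. The experiment observing $S$ under $w+h/\sqrt N$, $h\in H$, is within Le Cam distance $\epsilon_N+O(N^{-1/2})$ of the Gaussian shift $\{\mathcal N(Jh,J):h\in H\}$.*

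Parts 1 and 2 have no rank assumption. Taking $h=0$ in part 1 also gives a global asymptotic equivalence over $w\in K$.

**Corollary 3.2 (Risk of every decoder).** *Let $J^*(w)$ be a Borel family of positive semidefinite matrices. Suppose that, for each $w$ and $\delta>0$, we have $J(w,s)\preceq J^*(w)+\delta I_d$ for all $s$ near $\bar s(w)$. Then, for every prior density $\pi$,*
$$\mathsf m(w)\ge\operatorname{tr}J^*(w)^{-1},\qquad \liminf_{N\to\infty}NR_N(\pi)\ge\int\operatorname{tr}J^*(w)^{-1}\pi(w)\,dw .$$
*At a regular task, $\mathsf m(w)=\operatorname{tr}J(w,\bar s(w))^{-1}$. The trace is $+\infty$ for a singular matrix.*

**Why the prompt can be reused.** On the event $S=s$, the memory has computed exactly the averages of the features frozen at $s$. We show that a lower bound on the density of these averages, valid for every frozen state, passes to the adaptive memory. A local limit theorem supplies a lower bound of total mass $1-o(1)$. That bound must be uniform, although Gram–Schmidt divides by pivots that can tend to zero. Analyticity gives the uniformity, because it makes the normalized features a precompact family. Appendices A–C contain the proofs.

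**Complete moments as the one-layer case.** Suppose that $\rho_1,\dots,\rho_d$ are centered affine combinations of the frozen features and that
$$\mathbb E[\rho_a\phi_j]=\mathbb E[X_a\,\partial_y\phi_j]\quad\text{for all }a,j.\tag{6}$$
Then $B=\mathbb E[g\rho^\top]$, and Parseval's identity gives $J=\mathbb E\rho\rho^\top$.

Now let $\phi$ list the nonconstant monomials of degree at most $P$. Finite $2P$th moments give (A2) with $p=2$, and every task is regular. Assume that $X$ is centered, isotropic and independent of $\varepsilon$. Let $q_P$ be the polynomial of degree at most $P-1$ satisfying $\mathbb E[q_P(\varepsilon)v(\varepsilon)]=\mathbb Ev'(\varepsilon)$ for all polynomials $v$ of degree at most $P-1$.

Then $\rho=Xq_P(\varepsilon)$ satisfies (6). Indeed, on $X^\alpha\varepsilon^b$ with $b<P$ this is the definition of $q_P$, and on $\varepsilon^P$ both sides vanish. Thus $J=J_PI_d$ with $J_P=\mathbb Eq_P^2$. This recovers the limit experiment and the lower bounds of Anonymous (2026, Theorem 3.1).

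### 3.3 When a Deep Memory Is Lossless

In this subsection $X$ and $\varepsilon$ are independent, $\mathbb EXX^\top=I_d$ and $\mathbb E\varepsilon=0$. The noise density $f$ is positive and locally absolutely continuous. Its score $\psi=-f'/f$ has $I_f=\mathbb E\psi(\varepsilon)^2<\infty$.

**Theorem 3.3 (Losslessness at arbitrary depth).** *For a $2$-analytic memory, $J(w,s)$ is the covariance of the projection of $X\psi(\varepsilon)$ onto the span of the centered frozen features. Moreover:*

1. *If $\log f$ is not real-analytic on $\mathbb R$, every $2$-analytic memory has $\mathsf m(w)>d/I_f$ at every task. It also has $\liminf_NNR_N(\pi)>d/I_f$ for every prior density.*
2. *Suppose that $\log f$ is real-analytic, that its derivatives of every order grow at most polynomially, and that $Q$ has all moments. Then there is an analytic memory with at most two layers for which every task is regular and $J(w,\bar s(w))=I_fI_d$.*

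Part 2 uses the source-score construction of Anonymous (2026, Section 4.2). The new assertion is part 1, which includes irregular tasks. For Laplace noise, those authors reach efficiency with a $\tanh$ channel whose gain grows with $N$ (their Corollary I.2). Part 1 shows that no fixed amount of analytic depth or width can replace that growth.

### 3.4 Retained Information Can Stay Random

In the following examples $d=1$, and $X,\varepsilon$ are independent standard Gaussians.

**A limit that is not a Gaussian shift.** Take
$$\phi_1=x,\qquad\phi_2=(x^2-1)/\sqrt2,\qquad\phi_3=(s_1x+s_2)\,y .$$
At every task $\bar s(w)=0$ and $J(w,\bar s(w))=0$. For $(s_1,s_2)\ne0$, however,
$$g_3=\frac{(s_1x+s_2)(y-wx)}{\sqrt{s_1^2+s_2^2}},\qquad B=\Big(0,\;0,\;\frac{s_1}{\sqrt{s_1^2+s_2^2}}\Big)^\top.$$
Here $(\widetilde S_1,\widetilde S_2)=(\xi_1,\xi_2)/\sqrt N$. The limit experiment therefore observes a uniform angle $U$ and $h\cos U+\xi_3$. Its Hellinger affinity between $0$ and $h$ is $\mathbb E\exp(-h^2\cos^2U/8)$. The logarithm of this affinity is strictly convex in $h^2$, whereas for a Gaussian shift it is linear.

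**Smoothness cannot replace analyticity.** Let $b\ne0$ be smooth and supported in $[-1,1]$. Take $\phi_1=x$ and $\phi_2=e^{-1/s_1^2}b(y/s_1^4)$, extended by zero at $s_1=0$. These features are $C^\infty$ and satisfy (A2) and (A3) for every $p$.

At $w=0$, with probability tending to one, $|S_1|\le N^{-1/3}$ and $\min_i|Y_i|>N^{-4/3}$. On that event $S_2=0$. But $\widetilde S_2$ has no atom, so the total variation distance tends to one.

**The rate in part 1 is optimal.** For the single feature $x^2$, $NS$ is chi-squared. Its Edgeworth expansion gives $\Pr(S\le1)-\frac12\asymp N^{-1/2}$, while $\Pr(\widetilde S\le1)=\frac12$.

## 4 The Attention Boundary Beyond Affine Layers

### 4.1 Networks Covered by the Law

Consider a common-source network. Each layer pools finitely many averages over the demonstrations, such as a key–value matrix. It then updates every demonstration token by one shared map of that token and the pooled values. By induction, each token is a function of its own record and the earlier pooled values. These values therefore have the form (1), and a query that reads them produces a function of $(S,X_q)$.

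Let the token maps be built from affine maps, products, $\tanh$, sigmoid, SiLU, GELU, and RMSNorm or LayerNorm with a positive stabilizer. Each block is real-analytic with derivatives of polynomial growth, and composition preserves both properties. If $Q$ has all moments, the memory is $p$-analytic for every $p$ and every choice of weights.

Softmax pooling by finitely many latent queries over normalized keys is also covered. Numerators and denominators are stored separately, and $O$ is the set where the denominators are positive. The keys are bounded, so the exponentials preserve (A2).

### 4.2 A Sharp Law for Read-Once Source Banks

When the rank cannot drop, the method also handles nonsmooth features. Let $\Phi=(\Phi_0,\dots,\Phi_m)$ be locally Lipschitz functions with $\Phi_0(e)=e$. Write bars for prompt averages, and put $u=\overline{XY}$ and $r_i=Y_i-X_i^\top u$. Anonymous (2026, Proposition K.11) show that a network applying this bank once to the residuals factors through
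$$\mathcal T_N=\Big(\overline X,\ \overline{XX^\top},\ u,\ \overline{X\Phi(r)^\top},\ \overline{\Phi(r)},\ \overline{\Phi(r)\Phi(r)^\top}\Big).$$
Set $a_\Phi=\mathbb E\Phi'(\varepsilon)$, $V_\Phi=\operatorname{Cov}\Phi(\varepsilon)$ and $J_\Phi=a_\Phi^\top V_\Phi^+a_\Phi$.

**Theorem 4.1 (Information in a source bank).** *Let $X$ be centered and isotropic, with a density. Let $\varepsilon$ be independent of $X$, with mean zero and an everywhere-positive density. Suppose that, for some $q\ge1$,*
$$|\Phi(e)|+|\Phi'(e)|\le C(1+|e|)^q\ \text{ a.e.},\qquad \mathbb E|X|^{4q}+\mathbb E|\varepsilon|^{4q}<\infty .$$
*For every $w$ and compact $H$, the local experiment observing $\mathcal T_N$ converges in Le Cam distance to $\{\mathcal N(h,J_\Phi^{-1}I_d):h\in H\}$. Moreover, $\mathsf m(w)=d/J_\Phi$, and $\liminf_NNR_N(\pi)\ge d/J_\Phi$ for every prior density.*

Under these growth conditions, this is the lower bound left open in their Remark K.14. Every Lipschitz bank is covered with fourth moments. When the hypotheses of their Proposition K.13 also hold, their estimator matches the bound, and $R_N(\pi)=d/(J_\Phi N)+o(N^{-1})$.

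## 5 Discussion

Asymptotically, a deep analytic memory makes one Gaussian measurement for each active pooled scalar. Depth lets it aim later measurements using earlier answers. At regular tasks the aim settles down, and the information is that of the population features. At irregular tasks the aim can depend on the noise, and (5) describes the experiment.

**Scope and next questions.** The results assume exact arithmetic and fixed $d$, $k$ and features. The constants come from compactness and are not explicit. For general memories we prove a lower bound on integrated risk, but no matching upper bound. Token-to-token softmax attention and causal prefix memories pool a number of scalars that grows with $N$, so they fall outside (1). Lemma A.1 loses nothing as $k$ grows. A uniform local limit theorem in growing dimension would therefore extend the approximation to wider memories.

## Reproducibility statement

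There are no experiments. The appendix proves all stated theorems.

## AI use statement

This paper was written by an AI system. Its proofs have not been independently refereed.

## A From Frozen Features to Adaptive Features

A measure on $\mathbb R^k$ *dominates* a function $\beta\ge0$ if it gives every Borel set $E$ mass at least $\int_E\beta$. We write $\gamma_k$ for the standard Gaussian density.

**Lemma A.1 (Adaptivity preserves lower bounds).** *Let $m$ be a finite Borel measure on a Euclidean space $\Omega$. Let $G_j:\Omega\times\mathbb R^{j-1}\to\mathbb R$, $j\le k$, be Borel, and continuous in the first argument. Define frozen and adaptive vectors by*
$$G^\tau_j(\omega)=G_j(\omega,\tau_{<j}),\qquad \zeta_j(\omega)=G_j(\omega,\zeta_{<j}(\omega)).$$
*Let $\beta\ge0$ be Borel and integrable, and let $A\subset\mathbb R^k$ be Borel. If the image of $m$ under $G^\tau$ dominates $\beta$ for every $\tau\in A$, then the image of $m$ under $\zeta$ dominates $\beta\mathbf 1_A$.*

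*Proof.* We use induction on $k$. The claim is immediate if $k=1$ or $A$ is empty.

Let $\lambda$ be the image of $m$ under $G_1$, and let $\ell$ be the density of its absolutely continuous part. Let $m_t$ be regular conditional probabilities given $G_1=t$, and put $m^t=\ell(t)m_t$. Then $m\ge\int m^t\,dt$, and $m^t$ is carried by $\{G_1=t\}$ for Lebesgue-a.e. $t$.

Let $\mathcal C=\{(G_2^\tau,\dots,G_k^\tau):\tau\in A\}$. Fix $F\in\mathcal C$ and a nonnegative $v\in C_c(\mathbb R^{k-1})$. The image of $m$ under $(G_1,F)$ dominates $\beta$. Test this against $\mathbf 1_E(t)v(t')$, where $E$ is any Borel set avoiding a null set that carries the singular part of $\lambda$. For a.e. $t$ we obtain
$$\int v(F)\,dm^t\ge\int v(t')\beta(t,t')\,dt'.\tag{7}$$

The exceptional set could depend on $F$ and $v$. However, $\mathcal C$ is separable under locally uniform convergence, and the functions $v$ are separable under uniform convergence. Discard the exceptional sets for countable dense subfamilies, and the $t$ for which $\beta(t,\cdot)$ is not integrable. By dominated convergence, (7) then holds at each remaining $t$ for *all* $F\in\mathcal C$ and all $v$.

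At such a $t$, apply the induction hypothesis to the measure $m^t$, the functions $G_j(\cdot,t,\cdot)$ with $j\ge2$, and the section $A_t$. Since $\zeta_1=t$ holds $m^t$-a.e., the image of $m^t$ under $(\zeta_2,\dots,\zeta_k)$ dominates $\beta(t,\cdot)\mathbf 1_{A_t}$. Integrating over $t$ finishes the proof. □

Fix $N,w,h$, and draw the prompt under $w+h/\sqrt N$. Let $\xi'\sim\mathcal N(0,I_k)$ be independent of it. Suppressing $w$, define the *frozen innovations*
$$V_j(s)=\begin{cases}N^{-1/2}\sum_ig_j(Z_i;s)-B_j(s)h,&j\text{ active at }s,\\ \xi'_j,&\text{otherwise.}\end{cases}\tag{8}$$

**Proposition A.2 (Finite-sample transfer).** *Let $\mathcal O\subset O$ be Borel and let $0\le\beta\le\gamma_k$. If the law of $V(s)$ dominates $\beta$ for every $s\in\mathcal O$, then*
$$\big\|\mathcal L(S)-\mathcal L(\widetilde S)\big\|_{\rm TV}\le1-\int\beta+\Pr(\widetilde S\notin\mathcal O).$$

*Proof.* For $\tau\in\mathbb R^k$, let $\Gamma(\tau)$ be the recursive solution of
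$$s=\mu(s)+N^{-1/2}L(s)\{B(s)h+\tau\}.$$
This map is Borel, and $\Gamma(\tau)_{<j}$ depends only on $\tau_{<j}$. By (4), $\widetilde S=\Gamma(\xi)$.

Apply Lemma A.1 with $\omega=(Z_1,\dots,Z_N,\xi')$, $G^\tau=V(\Gamma(\tau))$ and $A=\Gamma^{-1}(\mathcal O)$. The adaptive vector satisfies $\zeta=V(\Gamma(\zeta))$, and its law dominates $\beta\mathbf 1_A$.

Suppose that $s=\Gamma(\zeta)$ lies in $O$. The inactive columns of $L$ vanish, so (8) and (2) give
$$s=\mu(s)+L(s)\frac1N\sum_ig(Z_i;s)=\frac1N\sum_i\phi(Z_i;s).$$
The recursion (1) has only one solution, so $s=S$. For every Borel set $E$ it follows that
$$\Pr(S\in E)\ge\int_{\Gamma^{-1}(E\cap\mathcal O)}\beta\ \ge\ \Pr(\widetilde S\in E\cap\mathcal O)-\int(\gamma_k-\beta).$$
This proves the bound. □

The proof uses only (2), continuity of $g$ in the record, and measurability in the state. It does not use analyticity.

## B Uniform Bounds for Frozen Features

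### B.1 A One-Sided Local Limit Theorem

Call a family of laws *uniformly spread* if there are $n,\alpha,b>0$, with $n$ an integer, such that the $n$-fold convolution of each law is bounded below by a measure of mass $\alpha$ whose density is at most $b$.

**Lemma B.1.** *Let $\mathcal M$ be a uniformly spread family of centered laws on $\mathbb R^r$ with identity covariance and uniformly integrable squared norm. Let $U_i$ be i.i.d. from $\nu\in\mathcal M$, and put*
$$V=A\,N^{-1/2}\sum_{i\le N}U_i+a,\qquad\|A-I_r\|+|a|\le\kappa_N\to0,$$
*with $A$ and $a$ deterministic. Uniformly in $\nu,A,a$, the following hold for large $N$.*

1. *The law of $V$ dominates $(\gamma_r-e_N)_+$, where $e_N\to0$.*
2. *Let $m\ge0$ be an integer. If $\kappa_N=O(N^{-1/2})$ and the moments of order $\max(3,m)$ are bounded on $\mathcal M$, the law of $V$ dominates $\big(\gamma_r(t)-CN^{-1/2}(1+|t|)^{-m}\big)_+$.*

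*Proof.* First take $A=I_r$ and $a=0$, and put $m=0$ in part 1. We may assume $\alpha\le\frac12$. Write $\nu^{*n}=\alpha\lambda+(1-\alpha)\lambda'$ with probability measures $\lambda,\lambda'$, where $\lambda$ has density at most $b/\alpha$. Both measures inherit uniform moment bounds. Plancherel's identity gives $\int|\widehat\lambda|^2\le C$.

For each $\delta>0$ there is $c>0$, independent of $\nu$, such that
$$\sup_{|v|\ge\delta}|\widehat\lambda(v)|\le1-c.$$
To see this, write $|\widehat\lambda(v)|=\int\cos(v^\top t-\theta)\,\lambda(dt)$ for a suitable $\theta$. A fixed ball has $\lambda$-mass at least $3/4$. The part of that ball where the cosine exceeds $1-2c$ has volume tending to zero with $c$, uniformly in $|v|\ge\delta$ and $\theta$. For small $c$ its $\lambda$-mass is at most $1/4$, which gives the claim.

Split the sum into $\lfloor N/n\rfloor$ blocks and fewer than $n$ leftover terms. Each block independently uses $\lambda$ with probability $\alpha$. Discard the event that fewer than $\alpha\lfloor N/n\rfloor/2$ blocks do so, which has exponentially small probability. Let $\Psi_N$ be the Fourier transform of the remaining sub-probability law of $V$. Let $\partial$ denote any derivative of order at most $m$.

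For $|v|>\delta\sqrt N$, the Leibniz rule differentiates at most $m$ block factors. Hence
$$|\partial\Psi_N(v)|\le CN^me^{-c'N}|\widehat\lambda(v/\sqrt N)|^2 .$$
For $|v|\le\delta\sqrt N$, the discarded event contributes at most $CN^me^{-c'N}$ to the difference between $\partial\Psi_N(v)$ and $\partial[\widehat\nu(v/\sqrt N)^N]$. Both bounds have exponentially small integrals over their regions.

Uniform integrability gives $\widehat\nu(v)=1-|v|^2/2+o(|v|^2)$ uniformly in $\nu$. For small fixed $\delta$ and $|v|\le\delta\sqrt N$, we can therefore write
$$\widehat\nu(v/\sqrt N)^N=e^{-|v|^2/2+R(v)},\qquad|R(v)|\le|v|^2/4,$$
where $R\to0$ on compact sets, uniformly in $\nu$. Thus $\|\Psi_N-\widehat\gamma_r\|_1\to0$ uniformly, and Fourier inversion proves part 1.

In part 2, the function $\log\widehat\nu(v)+|v|^2/2$ and its first two derivatives vanish at zero. Its derivatives through order $\max(3,m)$ are uniformly bounded on $|v|\le\delta$. Hence $|\partial R(v)|\le CN^{-1/2}(1+|v|)^3$, and
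$$\big|\partial\{e^{-|v|^2/2}(e^{R}-1)\}\big|\le CN^{-1/2}(1+|v|)^Ce^{-|v|^2/4}.$$
So $\|\partial(\Psi_N-\widehat\gamma_r)\|_1\le CN^{-1/2}$. By inversion, the retained density differs from $\gamma_r(t)$ by at most $CN^{-1/2}(1+|t|)^{-m}$.

For general $A$ and $a$, change variables. The transformed Gaussian density differs from $\gamma_r(t)$ by at most $C\kappa_N(1+|t|)^{-m}$, and the error term changes by a bounded factor. □

### B.2 Compactness of Normalized Analytic Features

We use two classical theorems.

- **Frisch (1967, Théorème I.9).** The ring of germs of real-analytic functions along a compact box in Euclidean space is Noetherian.
- **Malgrange (1966, Chapter VI, §1).** Finitely many real-analytic functions on an open set $G\subset\mathbb R^n$ generate a closed ideal of the Fréchet space $C^\infty(G)$.

In this subsection $z=(x,e)$, and $\|\cdot\|_2$ is the norm of $L^2(Q)$.

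**Lemma B.2.** *Let the memory be $p$-analytic and let $\Theta\subset\mathbb R^d\times O$ be compact. Let $\mathcal U$ be the set of functions*
$$u(x,e)=c_0+\sum_{j\le k}c_j\phi_j(x,x^\top w+e;s),\qquad c\in\mathbb R^{k+1},\ (w,s)\in\Theta .$$

1. *There is $M\in L^p(Q)$ such that $|u|+|x|\,|\partial_eu|+|x|^2|\partial_e^2u|\le M\|u\|_2$ for all $u\in\mathcal U$.*
2. *Every $L^2$-bounded sequence in $\mathcal U$ has a subsequence converging, in $L^2(Q)$ and in $C^1$ on compact sets, to a real-analytic function.*
3. *For $1\le r\le k$, the laws of centered orthonormal $r$-tuples from $\mathcal U$ are uniformly spread.*

*Proof.* **A division estimate.** Write $F(z,\vartheta)$ for the displayed function, with $\vartheta=(c,w,s)$. By homogeneity it is enough to consider $|c|=1$. Cover $\{|c|=1\}\times\Theta$ by finitely many compact boxes $\mathsf C'$. Choose each inside the interior $G$ of a compact box $\mathsf C\subset\mathbb R^{k+1}\times\mathbb R^d\times O$. Fix one such pair.

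By Frisch's theorem, the ideal generated along $\mathsf C$ by all the functions $F(z,\cdot)$ is generated by finitely many of them, say $a_i=F(z_i,\cdot)$. Put $\mathcal I=\sum_ia_iC^\infty(G)$. By Malgrange's theorem, $\mathcal I$ is closed and hence is a Fréchet space. It contains every $F(z,\cdot)$. Taking limits of difference quotients shows that it contains every $\partial_z^\alpha F(z,\cdot)$.

Consider the continuous linear functionals
$$v\longmapsto\frac{v(\vartheta)}{\sum_i|a_i(\vartheta)|},$$
indexed by the $\vartheta\in\mathsf C'$ where the denominator is nonzero. They are pointwise bounded on $\mathcal I$: if $v=\sum_ia_ib_i$, their values are at most $\max_i\sup_{\mathsf C'}|b_i|$ in modulus. The Banach–Steinhaus theorem gives $C$ and $n$ with
$$|v(\vartheta)|\le C\,\|v\|_{C^n(G)}\sum_i|a_i(\vartheta)|,\qquad v\in\mathcal I,\ \vartheta\in\mathsf C'.$$
Where all the $a_i$ vanish, so does $v$, so no point of $\mathsf C'$ is excluded.

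Collect the points $z_i$ from all the boxes and put $|u|_*=\sum_i|u(z_i)|$. Applying the last estimate to $v=\partial_z^\alpha F(z,\cdot)$ gives
$$|\partial_z^\alpha u(z)|\le C\max_{\mathsf C}\|\partial_z^\alpha F(z,\cdot)\|_{C^n(\mathsf C)}\;|u|_*\qquad(u\in\mathcal U).\tag{9}$$
Here $C$ and $n$ do not depend on $z$ or $\alpha$.

**Parts 1 and 2.** For a multi-index $\alpha\in\mathbb N^d$ we have $x^\alpha\partial_e^{|\alpha|}F=\partial_w^\alpha F$. Thus (9) and (A2) give part 1 with $|u|_*$ in place of $\|u\|_2$.

On each compact set of records, (9) and Cauchy's estimates for $F$ give $|\partial_z^\alpha u|\le CR^{|\alpha|}\alpha!\,|u|_*$. By Arzelà–Ascoli, a sequence with bounded $|u|_*$ has a subsequence converging locally uniformly with all derivatives. The limit obeys the same factorial bounds, so it is real-analytic. The envelope gives convergence in $L^2(Q)$.

If $|u|_*=1$ along the sequence, the limit is a nonzero analytic function. It is then nonzero almost everywhere, and its $L^2(Q)$ norm is positive. Consequently $|u|_*\le C\|u\|_2$ on $\mathcal U$. This proves both parts.

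**Part 3.** We show that the $r$-fold convolution works. Otherwise there are tuples $g^{(l)}$ that fail the requirement with mass $1/l$ and density bound $l$. By part 2, we may assume that they converge to a centered orthonormal analytic tuple $g$.

The first partial derivatives of $g$, evaluated on the support of $Q$, span $\mathbb R^r$. If not, some nonzero combination of the components would have zero gradient on a set of positive Lebesgue measure. It would then be constant, contradicting centered orthonormality. Choose support points $z'_1,\dots,z'_r$ and coordinate directions $v_1,\dots,v_r$ so that $T=(\partial_{v_i}g(z'_i))_{i\le r}$ is invertible.

Let $\tilde z_i$ range over small cubes about the $z'_i$. Regard $\sum_ig^{(l)}(\tilde z_i)$ as a function of the $r$ selected coordinates, with the others fixed. For all large $l$, its Jacobian is within $1/(2\|T^{-1}\|)$ of $T$ in operator norm. The function is therefore injective, and its Jacobian determinant is bounded away from zero.

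Restrict the density of $Q$ to these cubes and cap it at one. The resulting product measure has a fixed positive mass. Change variables in the selected coordinates and integrate out the others. The image measure has a density bounded independently of $l$, which is a contradiction. □

## C Proofs for Deep Memories

### C.1 Proof of Theorem 3.1

**Localization.** Choose $\delta>0$ so that the closed $\delta$-neighborhood of $\bar s(K)$ lies in $O$. Let $\Theta$ be the product of the closed unit neighborhood of $K$ with that set. For $w\in K$, let $\mathcal O$ be the closed $\delta$-ball about $\bar s(w)$.

By (A2), $\mu$ is Lipschitz on $\Theta$, and $LL^\top=\Sigma$ and $LB=D$ are bounded there. Induction over the coordinates in (4) gives
$$|\widetilde S-\bar s(w)|\le CN^{-1/2}(1+|\xi|)\tag{10}$$
whenever the right side is at most $\delta$. Hence $\Pr(\widetilde S\notin\mathcal O)\le Ce^{-cN}$, uniformly in $w\in K$ and $h\in H$.

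**Frozen laws.** Take $N$ large enough that $|h|\le\sqrt N$ on $H$. Fix $s\in\mathcal O$ and an active index $j$. For $0\le t\le1$ put
$$u_t(x,e)=g_j\big(x,\;x^\top(w+th/\sqrt N)+e;\;w,s\big).$$
Each $u_t$ belongs to the set $\mathcal U$ of Lemma B.2, and $\partial_tu_t=N^{-1/2}(x^\top h)\,\partial_eu_t$. Part 1 of that lemma gives
$$\|\partial_tu_t\|_2\le CN^{-1/2}\|u_t\|_2,\qquad\|\partial_t^2u_t\|_2\le CN^{-1}\|u_t\|_2 .$$
Since $\|u_0\|_2=1$, Gronwall's inequality bounds $\|u_t\|_2$. Taylor's formula then gives, uniformly,
$$\|u_1-u_0\|_2=O(N^{-1/2}),\qquad\sqrt N\,\mathbb Eu_1=B_j(w,s)h+O(N^{-1/2}).$$

Under $w+h/\sqrt N$, the active part of $g$ therefore has covariance $I+O(N^{-1/2})$. Centering and whitening it produces a centered orthonormal tuple from $\mathcal U$. So the active part of $V(s)$ has the form in Lemma B.1, with $\kappa_N=O(N^{-1/2})$. By Lemma B.2, its summands are uniformly spread and have a common envelope in $L^p$.

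The inactive coordinates of $V(s)$ are independent standard Gaussians. Multiplying by their density shows that, for every $s\in\mathcal O$, the law of $V(s)$ dominates
$$\beta_N=(\gamma_k-e_N)_+,\qquad e_N\to0 .$$
If $p\ge\max(3,k+1)$, we may instead take
$$\beta_N(t)=\big(\gamma_k(t)-CN^{-1/2}(1+|t|)^{-k-1}\big)_+.$$
In the first case $\int\beta_N\to1$. In the second, $1-\int\beta_N=O(N^{-1/2})$. Proposition A.2 now proves part 1.

**The likelihood.** The second equation of (4) expresses $\widetilde S$ as a function of $\eta$ that does not involve $h$. Given $\eta_{<j}$, the coordinate $\eta_j$ has law $\mathcal N(B_j(w,\widetilde S)h,1)$. Multiplying these conditional densities gives (5).

The inactive rows of $B$ vanish, and the active coordinates of $\eta$ can be solved for from $\widetilde S$. Thus (5) is a function of $\widetilde S$. By the factorization criterion, $\widetilde S$ is sufficient in the experiment observing $\eta$. This proves part 2.

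**Regular tasks.** Put $\bar B=B(w,\bar s(w))$. Coupling the conditional Gaussian laws one coordinate at a time gives
$$\big\|\mathcal L(\eta)-\mathcal N(\bar Bh,I_k)\big\|_{\rm TV}\le\sum_j\mathbb E\min\big\{1,\;|(B_j(w,\widetilde S)-\bar B_j)h|\big\}.\tag{11}$$
By (A2), $D$ and $\Sigma$ are smooth. If the active set is locally constant, the Gram–Schmidt formulas make $B(w,\cdot)$ smooth near $\bar s(w)$. By (10), the right side of (11) is then $O(N^{-1/2})$.

In the experiment $\mathcal N(\bar Bh,I_k)$, the statistic $\bar B^\top\eta$ is sufficient and has law $\mathcal N(Jh,J)$. This proves part 3. □

### C.2 Proof of Corollary 3.2

Fix $w$. Give $h$ the prior $\Pi_\tau=\mathcal N(0,\tau^2I_d)$, and use the loss $\ell_M(v)=\min(|v|^2,M)$. By Theorem 3.1 and dominated convergence in $h$, replacing $S$ by $\widetilde S$ changes the Bayes risk by $o(1)$.

By (5), the posterior of $h$ given $\widetilde S$ is Gaussian with precision $J(w,\widetilde S)+\tau^{-2}I_d$. With probability tending to one, this is at most $J^*(w)+2\tau^{-2}I_d$. Anderson's (1955) inequality says that translating a centered Gaussian cannot increase the probability of a centered ball. Neither can enlarging its covariance, which adds an independent translation. Therefore every sequence of decoders satisfies
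$$\liminf_N\int\mathbb E_{w+h/\sqrt N}\,\ell_M\big(\sqrt N(\widehat w-w)-h\big)\,\Pi_\tau(dh)\ge b_{\tau,M}(w),\tag{12}$$
where $b_{\tau,M}(w)$ is the mean of $\ell_M$ under $\mathcal N\big(0,(J^*(w)+2\tau^{-2}I_d)^{-1}\big)$. As $\tau,M\to\infty$, it increases to $\operatorname{tr}J^*(w)^{-1}$.

The maximal risk over $[-C,C]^d$ is at least the integral in (12) minus $M\Pi_\tau(h\notin[-C,C]^d)$. Let $C\to\infty$, and then $\tau,M\to\infty$. This proves the bound on $\mathsf m(w)$.

For the integrated risk, translate the task by $h/\sqrt N$ and average over $h$:
$$N\,\mathbb E_\pi|\widehat w-W|^2\ge\iint\pi(w+h/\sqrt N)\,\mathbb E_{w+h/\sqrt N}\,\ell_M\big(\sqrt N(\widehat w-w)-h\big)\,\Pi_\tau(dh)\,dw .$$
Translation is continuous in $L^1$, so replacing $\pi(w+h/\sqrt N)$ by $\pi(w)$ costs $o(1)$. Fatou's lemma, (12) and monotone convergence give the stated bound.

At a regular task, $J(w,\cdot)$ is continuous at $\bar s(w)$. The local lower bound therefore applies with $J^*(w)=J:=J(w,\bar s(w))$. If $J$ is singular, there is nothing more to prove. Otherwise, compute $J^{-1}\bar B^\top\eta$ from the state, which is possible whenever the state is near $\bar s(w)$. By part 1 of Theorem 3.1 and (11), its law is within $o(1)$ of $\mathcal N(h,J^{-1})$, uniformly on the cube. Projecting it onto the cube bounds the loss without increasing it. The resulting risk is at most $\operatorname{tr}J^{-1}+o(1)$. □

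### C.3 Proof of Theorem 3.3

Let $u\in\mathcal U$. For almost every $x$, both $uf$ and $\partial_e(uf)=f\partial_eu-u\psi f$ are integrable in $e$. The second therefore integrates to zero, and
$$\mathbb E[X\partial_eu]=\mathbb E[X\psi(\varepsilon)u].$$
Thus $B=\mathbb E[g\,\psi(\varepsilon)X^\top]$, which is the projection formula. In particular $J\preceq I_fI_d$.

**Part 1.** We claim that each compact $\Theta\subset\mathbb R^d\times O$ has a $\delta>0$ with $J\preceq(I_f-\delta)I_d$ on $\Theta$. Otherwise there are unit vectors $v_l$ and functions $u_l\in\mathcal U$ with $\|u_l\|_2=1$ and
$$\mathbb E[u_l\;v_l^\top X\psi(\varepsilon)]\longrightarrow\sqrt{I_f}.$$
By Lemma B.2, along a subsequence $v_l\to v$ and $u_l\to u$ in $L^2$, with $u$ real-analytic. Equality in the Cauchy–Schwarz inequality gives $\sqrt{I_f}\,u(x,e)=(v^\top x)\psi(e)$ almost surely.

Fix an $x$ with $v^\top x\ne0$ at which this holds for almost every $e$. Then $\psi$ agrees almost everywhere with an analytic function. Integrating shows that $\log f$ is analytic, a contradiction.

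Apply the claim to compact neighborhoods of $\{(w,\bar s(w)):|w|\le n\}$, obtaining numbers $\delta_n\in(0,I_f)$. Now use Corollary 3.2 with $J^*(w)=(I_f-\delta_n)I_d$ for $n-1\le|w|<n$.

**Part 2.** If $\psi$ is affine, use the complete degree-two moments. Otherwise pool $u=\overline{XY}$ and then $\overline{X\psi(Y-X^\top u)}$. The growth assumptions give (A1)–(A3), and the population pilot is $w$.

Suppose that $c_0+(c^\top x)y+(\tilde c^\top x)\psi(y-x^\top u)$ vanishes identically. Differentiating twice in $y$ gives $\tilde c=0$, and then $c=0$ and $c_0=0$. So all indices are active and every task is regular. In both cases $X\psi(\varepsilon)$ lies in the span of the centered population features. Hence $J=I_fI_d$. □

## D Proof for Read-Once Source Banks

**Reduction to a deep memory.** Let $\mathcal H$ be the span of the functions
$$1,\quad x_a,\quad x_ax_b,\quad x_a\Phi_j(e),\quad\Phi_j(e),\quad\Phi_j(e)\Phi_l(e).$$
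Its members are polynomial in $x$ and continuous in $e$. The design has a density and the noise density is positive, so a member that vanishes almost surely vanishes everywhere. Choose a basis $\chi=(\chi_1,\dots,\chi_k)$ of $\mathcal H$ modulo constants that begins with $x_a$, $x_ax_b$ $(a\le b)$ and $x_ae$.

Let the first layer pool $x_a$, $x_ax_b$ and $x_ay$. Let the second pool the remaining $\chi_l(x,y-x^\top u)$. Since $\overline{Xr}=u-\overline{XX^\top}u$, this memory and $\mathcal T_N$ determine each other.

The frozen features are a unit lower-triangular transform of $\chi(x,y-x^\top u)$. Hence all indices are active at every state. The definitions (2)–(4), the likelihood (5) and Proposition A.2 all apply, with $O=\mathbb R^k$.

**Continuity of the frozen laws.** Let $Q_t$ be the law of $(X,\varepsilon+X^\top t)$. Translation is continuous in $L^1$, so $t\mapsto Q_t$ is continuous in total variation. Let $\nu_t$ be the law of $\chi$ under $Q_t$. Write $m(t)$ for its mean and $C(t)$ for the Cholesky factor of its covariance.

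Evaluate $\chi$ at $(X,\varepsilon+X^\top t)$ with $t$ bounded. Then
$$|\chi|\le C(1+|X|+|\varepsilon|)^{2q}\in L^2,\qquad|X|\,|\partial_e\chi|\le C(1+|X|+|\varepsilon|)^{2q+1}\in L^1.$$
These envelopes and total-variation continuity show that $C(t)$ and $\int\partial_e\chi\,x^\top dQ_t$ are continuous in $t$. The fundamental theorem of calculus and Fubini's theorem identify the latter with $m'(t)$.

At center $w$, put $t=w-u$. Then
$$g=C(t)^{-1}\{\chi(x,y-x^\top u)-m(t)\},\qquad B=C(t)^{-1}m'(t).$$
Under $w+h/\sqrt N$, the vector $\chi(X,Y-X^\top u)$ has law $\nu_{t+h/\sqrt N}$. Thus $V(s)$ has the form in Lemma B.1, with
$$A=C(t)^{-1}C(t+h/\sqrt N),\qquad a=C(t)^{-1}\big[\sqrt N\{m(t+h/\sqrt N)-m(t)\}-m'(t)h\big].$$
Here $A\to I_k$ and $a\to0$, uniformly for bounded $t$ and $h$.

**Uniform spread.** No nonzero $c$ has $\nabla(c^\top\chi)=0$ almost surely. Otherwise, being polynomial in $x$, this gradient would vanish for all $x$ and almost every $e$. The locally Lipschitz function $c^\top\chi$ would then be constant.

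Suppose the ranges of the derivative of $\chi$ at some records span a proper subspace of $\mathbb R^k$. By the last paragraph, one more independent record enlarges that span with positive probability. So the map $(z_1,\dots,z_k)\mapsto\sum_i\chi(z_i)$ has full rank on a set of positive $Q^k$-measure. By the coarea formula for locally Lipschitz maps, $\nu_0^{*k}$ has a nonzero absolutely continuous part.

Capping its density gives a measure $\lambda\le\nu_0^{*k}$ with bounded density and positive mass. For small $|t|$, total-variation continuity shows that $\lambda\wedge\nu_t^{*k}$ keeps at least half of that mass. Thus the $\nu_t$ are uniformly spread near $t=0$. The same holds after centering and whitening.

**The limit.** The population pilot is $w$, which corresponds to $t=0$. The maps $\mu,L,B$ are continuous, so $\widetilde S\to\bar s(w)$ in probability, uniformly on $H$. Apply Lemma B.1 and Proposition A.2 on a small ball about $\bar s(w)$. They show that $\mathcal L(S)$ and $\mathcal L(\widetilde S)$ are within $o(1)$ in total variation, uniformly on $H$. The right side of (11) tends to zero by continuity of $B$. The limit is therefore the Gaussian shift with information $J(w,\bar s(w))$.

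**The information.** If $c^\top\Phi$ is constant, then $c^\top a_\Phi=0$. So $a_\Phi$ lies in the range of $V_\Phi$. Put
$$q_\Phi=a_\Phi^\top V_\Phi^+(\Phi-\mathbb E\Phi).$$
Then $\mathbb Eq_\Phi=0$, $\mathbb E[q_\Phi\Phi_j]=\mathbb E\Phi_j'$ and $\mathbb Eq_\Phi^2=J_\Phi$. The case $j=0$ shows that $J_\Phi>0$.

We check (6) for $\rho=Xq_\Phi(\varepsilon)$ on the spanning set of $\mathcal H$.

- On functions of $x$ alone, both sides vanish because $\mathbb Eq_\Phi=0$.
- On functions of $e$ alone, both sides vanish because $\mathbb EX=0$.
- On $x_b\Phi_j(e)$, both sides equal $\delta_{ab}\,\mathbb E\Phi_j'$.

Hence $J(w,\bar s(w))=J_\Phi I_d$.

The argument in Appendix C.2 uses only the total-variation approximation at each fixed center, the likelihood (5), and continuity of $B$ at the population state. It therefore gives both risk statements of Theorem 4.1. □
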